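# Where a Copycat Can Beat √T, and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A player who sees her opponent's actions but no payoffs can come within $O(n\sqrt T)$ of a draw over $T$ rounds of any symmetric zero-sum game with $n$ actions. This is the COPYCAT theorem of Feldman, Kalai and Tennenholtz. We ask in which games a copycat can do better while remaining sound in all the others. Her error is the worst-case absolute value of her expected total payoff, and $n\ge3$ throughout.

We prove three results. (a) No game can be improved for free: a strategy with error $O(\sqrt T)$ in all games has error $\Omega(\sqrt T)$ in *every* nonzero game. (b) We characterize the linear classes of games in which error $o(\sqrt T)$ is compatible with error $o(T)$ in all games. Their largest dimension is exactly $n-1$, and the potential games attain it. (c) For payoffs in $[-1,1]$ and $n\le B\le c\sqrt T$, with $c$ an absolute constant, the best overall guarantee compatible with error $B$ in potential games is $\Theta(nT/B)$.

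**Keywords:** symmetric games; imitation; unobservable payoffs; lower bounds; potential games

## 1 Introduction

A firm that imitates a better-informed rival must decide how closely to follow. It could use tit-for-tat and repeat the rival's last move. Duersch, Oechssler and Schipper [6] showed that this keeps the total payoff gap bounded precisely in exact potential games, which include standard models of duopoly and public goods. In Rock, Paper, Scissors (RPS), however, tit-for-tat can lose every round. Alternatively, the firm could use the COPYCAT strategy of Feldman, Kalai and Tennenholtz [8]. That strategy works in every symmetric game, but allows a gap of order $\sqrt T$. A firm that does not know the game would like both guarantees at once. We show that it cannot have them, and we determine which linear classes of games can be favored at all.

Earlier lower bounds concern the worst game in a family. Zamir [12] exhibited $\sqrt T$ growth in repeated games with incomplete information. Ablin and Cohen [2] extended COPYCAT to Markov games and state a matching lower bound for some payoff function. Closest to our work, Sandomirskiy [11] studies finite families of games all of whose mixtures are fair. He shows that the uninformed player's loss is bounded if finitely many mixed actions suffice to play every mixture optimally. It has order $\sqrt T$ if her optimal action is unique and takes infinitely many values along a segment of mixtures. Mannor and Perchet [10] study the related distinction between fast and slow approachability.

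These results leave open whether one strategy can be fast in many games and still sound in the rest. That question has a different answer. For example, uniform play has zero error in every game whose rows sum to zero. Yet for $n\ge4$ we show that a strategy with error $o(\sqrt T)$ in all those games loses *linearly* in some other game. Trade-offs between simultaneous guarantees are known in online learning with observed payoffs (Even-Dar et al. [7], Lattimore [9]). Our product bounds resemble theirs in form.

### 1.1 How To Exploit a *Tidy* Copycat

Tit-for-tat plays Rock as often as its opponent, to within one. Consider a player who keeps just this property, in expectation and with any tolerance $B>0$.

Let $x_t$ be the distribution of her action on round $t$, given the opponent's actions $j_1,\dots,j_{t-1}$. Put $d_t=\mathbf 1[j_t=R]-x_t(R)$ and $u_t=d_1+\dots+d_t$, so that $|u_t|\le B$. Let $C$ be the RPS matrix, with $C(P,R)=C(S,P)=C(R,S)=1$, and let $F(j,i)=\mathbf 1[j=R]-\mathbf 1[i=R]$. For $|s|\le1$, the distribution
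$$y(s)=\tfrac13(1,\;1+s,\;1-s)\tag{1}$$
on $(R,P,S)$ ties against every action in the game $C+sF$.

The opponent draws $j_t$ from $y(s)$ with $s=u_{t-1}/B$. Write $w_t=\sum_{r\le t}C(j_r,x_r)$ for his winnings. On round $t$, the quantity $w_t+u_t^2/(2B)$ changes by
$$(C+sF)(j_t,x_t)+\frac{d_t^2}{2B}.\tag{2}$$
The first term has mean zero. The second has mean at least $1/(9B)$, because $d_t$ has conditional variance $2/9$. Hence
$$\mathbf E[w_T]\ \ge\ \frac{T}{9B}-\frac B2 .$$
So a bounded error in the single potential game $F$ already forces a linear loss in RPS.

### 1.2 The Price of Beating COPYCAT

A *game* is a skew-symmetric matrix $A\in\mathbb R^{n\times n}$. We write $A(x,y)=x^{\top}Ay$ and $\|A\|=\max_{i,j}|A(i,j)|$, and let $\Delta$ be the set of mixed actions. A mixed action $p$ is *optimal* if $Ap\le0$. In that case $A(a,p)=0$ whenever $p_a>0$, since $A(p,p)=0$. The *potential games* are the games $F_f(j,i)=f_j-f_i$ with $f\in\mathbb R^n$.

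On round $t$, player 1 chooses $i_t$, player 2 simultaneously chooses $j_t$, and player 1 loses $A(j_t,i_t)$. She sees only past actions, so her strategy does not depend on $A$. Fix her strategy, and let $x_t$ be the distribution of $i_t$ against the fixed sequence $j_1,\dots,j_{t-1}$. Her *loss* and her *error* are
$$L_T(A)=\max_{0\le t\le T}\ \max_{j_1,\dots,j_t}\ \sum_{r\le t}A(j_r,x_r),\qquad D_T(A)=\max\{L_T(A),L_T(-A)\}.$$
The first maximum is attained at $t=T$, because player 2 can always continue with optimal play. The error is a seminorm in $A$. The theorem of [8] implies that COPYCAT has $D_T(A)\le n\sqrt{T/2}\,\|A\|$.

Our lower bounds thus hold against opponents who fix their sequence in advance. Our upper bounds also hold against adaptive opponents.

Section 2 shows that an error below order $\sqrt T$ in any one nonzero game forces a loss above order $\sqrt T$ in another. Like the guarantee of [8], this concerns two-sided error. We make no such claim for a strategy that only avoids losing in the favored game. For a linear class of games the distinction disappears.

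Section 3 identifies the linear classes that can be favored, which we call *rigid*. For a rigid class, error $o(\sqrt T)$ costs only an arbitrarily slowly growing factor in the other games. For any other class, it costs a linear loss in some game. Section 4 finds the trade-off for potential games, including its dependence on $n$.

## 2 No Game Is Improved for Free

The opponent of Section 1.1 moves along a family of games and always plays optimally in the current one. We generalize this to curved families. The proof uses a conjugate potential, in the spirit of De Meyer's dual game [5].

**Lemma 2.1.** *Let $G(s)$, $s\in[-1,1]$, be a $C^2$ family of games with $\|G'(s)\|,\|G''(s)\|\le1$, and let $p(s)$ be optimal in $G(s)$. Suppose that an action $a$, a vector $f$ and a number $\gamma>0$ satisfy, for all $s$ and $i$,*
$$p_a(s)\ge\gamma,\qquad f\cdot p(s)\ge3\gamma,\qquad |G'(s)(a,i)-f_i|\le\gamma .$$
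*Let $B\ge1$. If a strategy has $D_T(G'(s))\le B$ and $D_T(G''(s))\le B$ for all $s$, then*
$$L_T(F_f)\ge\gamma T\qquad\text{or}\qquad L_T(G(0))\ge\frac{\gamma^3T}{8B}-\frac B4 .$$

*Proof.* Define
$$\varphi_t(s)=\sum_{r\le t}G(s)(j_r,x_r),\qquad \Phi_t=\max_{|s|\le1}\big(\varphi_t(s)-Bs^2\big).$$
By hypothesis, $|\varphi_t'|,|\varphi_t''|\le B$. Therefore a maximizer $s_t$ for $\Phi_{t-1}$ lies in $[-\frac12,\frac12]$ and is a stationary point. Player 2 draws $j_t$ from $p(s_t)$. This does not require him to see any of player 1's actions.

Put $g(s)=G(s)(j_t,x_t)$. For $|h|\le\frac12$, Taylor's theorem at $s_t$ gives
$$\Phi_t\ \ge\ \Phi_{t-1}-\tfrac32Bh^2+g(s_t)+hg'(s_t)-\tfrac12h^2 .$$
Taking $h=g'(s_t)/(4B)$ and using $B\ge1$, we get
$$\Phi_t-\Phi_{t-1}\ \ge\ g(s_t)+\frac{g'(s_t)^2}{8B}.$$
The conditional mean of $g(s_t)$ is nonnegative, since $p(s_t)$ is optimal. The conditional mean of $g'(s_t)^2$ is at least $\gamma\xi_t^2$, where $\xi_t=G'(s_t)(a,x_t)$.

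Suppose that $L_T(F_f)<\gamma T$. Then
$$\mathbf E\sum_t\xi_t\ \ge\ \mathbf E\sum_t f\cdot x_t-\gamma T\ \ge\ \mathbf E\sum_t f_{j_t}-2\gamma T\ \ge\ \gamma T .$$
By Cauchy–Schwarz, $\mathbf E\sum_t\xi_t^2\ge\gamma^2T$, so $\mathbf E\,\Phi_T\ge\gamma^3T/(8B)$. On the other hand, for every sequence,
$$\Phi_T\le\varphi_T(0)+\max_s\big(B|s|-Bs^2\big)\le L_T(G(0))+B/4 .\qquad\blacksquare$$

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $\|A\|=1$ and $B\ge1$. If a strategy has $D_T(A)\le B$, then some game $C$ with $\|C\|\le1$ has*
$$L_T(C)\ \ge\ \frac{cT}{B}-\frac B4 .$$
*In particular, a strategy with error $O(\sqrt T)$ in every game has error $\Omega(\sqrt T)$ in every nonzero game.*

*Proof.* Relabel the actions so that $A(1,2)=1$. Define a game $C$ by
$$C(1,2)=C(2,3)=\tfrac14,\qquad C(3,1)=1,\qquad C(j,i)=1\ \text{ for } j\le3<i,$$
with zeros among the actions above 3. Let $G(s)=C+sA/8$. Let $p(s)$ be supported on $\{1,2,3\}$ and proportional to
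$$\big(G(s)(2,3),\ G(s)(3,1),\ G(s)(1,2)\big).$$
The first and third weights lie in $[\frac18,\frac38]$, and the second lies in $[\frac78,\frac98]$. In $G(s)$, this distribution ties against actions $1,2,3$ and beats all the others, so it is optimal. Moreover, $p_1\ge\frac1{13}$ and $p_2-p_3\ge\frac4{15}$.

Take $a=1$ and $f=A(1,\cdot)/8$. Then $f\cdot p(s)\ge(p_2-p_3)/8\ge\frac1{30}$, so Lemma 2.1 applies with $\gamma=\frac1{90}$. Both $C$ and $F_f$ have norm at most 1, and one of them has the stated loss with $c=\gamma^3/8$.

For the last assertion, note that $D_T$ is a seminorm on a finite-dimensional space. An $O(\sqrt T)$ bound in every game is therefore uniform over $\|C\|\le1$. Now apply the inequality with $B=\max\{1,D_T(A)\}$. ∎

## 3 Which Classes Can Be Improved

Let $U$ be a linear space of games. A *path* in $U$ is a $C^2$ map $s\mapsto(A(s),p(s))\in U\times\Delta$, defined on an open interval around $0$, with $p(s)$ optimal in $A(s)$.

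**Definition.** $U$ is *rigid* if every path in $U$ satisfies $A'(0)(a,p(0))=0$ for all $a$ in the support of $p(0)$.

For such $a$ we have $A(s)(a,p(s))=0$ near $0$, so the condition is equivalent to $A(0)(a,p'(0))=0$. In words, an optimal strategy may move only in directions that do not affect the payoffs of the actions in use.

**Theorem 3.1.** *Let $U$ be a linear space of games.*

1. *Suppose that $U$ is not rigid. Then there are a constant $c>0$ and a potential game $F$ such that, for all large $T$, every strategy has either $L_T(F)\ge cT$, or $D_T(A)\ge c\sqrt T$ for some $A\in U$ with $\|A\|\le1$.*
2. *Suppose that $U$ is rigid, and let $\omega(T)\to\infty$. Then some strategy has error $o(\sqrt T)$ in every game of $U$ and error $O(\omega(T)\sqrt T)$ in every game.*

Part 2 is a statement about expected payoffs. Realized payoffs may still fluctuate by $\sqrt T$, as they do in RPS against a uniformly random opponent.

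*Proof of part 1.* Take a path and an action $a$ that violate rigidity. By reversing $s$ and rescaling the games, we may assume that $\theta=A'(0)(a,p(0))>0$ and $\|A'(0)\|\le\frac12$. Put $f=A'(0)(a,\cdot)$ and $\gamma=\min\{p_a(0)/2,\theta/4\}$. For small $\delta>0$, the games $G(s)=A(\delta s)/\delta$ and the strategies $p(\delta s)$ satisfy the conditions of Lemma 2.1.

The games $G(0)$, $G'(s)$ and $G''(s)$ all lie in $U$. Let $B$ be the larger of $1$ and $\max\{D_T(A):A\in U,\|A\|\le1\}$. The lemma gives either $L_T(F_f)\ge\gamma T$ or
$$\big(\|G(0)\|+\tfrac14\big)B^2\ \ge\ \gamma^3T/8 .\qquad\blacksquare$$

We prove part 2 in Sections 3.2 and 3.3, after describing the rigid classes more concretely.

### 3.1 At Most $n-1$ Dimensions

**Proposition 3.2.** *A rigid space has dimension at most $n-1$. Moreover:*

1. *The potential games form a rigid space, and so do the multiples of any one game.*
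2. *The games supported on the edges of a graph form a rigid space if and only if the graph is a forest.*
3. *For $n\ge4$, the space of games with zero row sums is not rigid.*

*Proof.* We first show that $U$ is not rigid if every fully mixed $p$ has $Ap=0$ for some nonzero $A\in U$. Choose a fully mixed $p_0$ that maximizes the rank of the map $A\mapsto Ap$ on $U$. The rank is constant near $p_0$, so the orthogonal projection $\Pi(p)$ onto the kernel of this map is smooth there. Take a nonzero $A_0\in U$ with $A_0p_0=0$, and an action $i$ with $A_0e_i\ne0$. The path
$$p(s)=p_0+s(e_i-p_0),\qquad A(s)=\Pi(p(s))A_0$$
has $A(s)p(s)=0$. Hence $A'(0)p_0=-A_0e_i\ne0$, which violates rigidity.

Since $Ap$ is orthogonal to $p$, the map $A\mapsto Ap$ has rank at most $n-1$. So the criterion applies whenever $\dim U\ge n$. It also gives item 3: take $A=vw^\top-wv^\top$, with $v,w$ independent and orthogonal to both $p$ and the all-ones vector.

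Next, $U$ is rigid if each of its games vanishes between any two actions in the support of any of its optimal strategies. Indeed, along a path, the support of $p(s)$ contains that of $p(0)$ for small $s$, so $A'(0)$ also vanishes on that support. Potential games have this property, because optimal strategies use only maximizers of $f$. Games on a forest have it because $p_aA(a,b)p_b$ is a circulation when $p$ is optimal, and a forest carries no nonzero circulation.

A cycle of length $\ell$ carries an $\ell$-dimensional space of games on $\ell$ actions. That space is not rigid, and a violating path remains one after padding with zeros.

Finally, let $A(s)=\alpha(s)A$ and $p_a(0)>0$. Then $\alpha(s)A(a,p(s))=0$ near $0$. So either $A(a,p(0))=0$, or $\alpha$ vanishes near $0$. In both cases $\alpha'(0)A(a,p(0))=0$. ∎

**Corollary 3.3.** *If a strategy has error $o(T)$ in every game, then the games in which it has error $o(\sqrt T)$ form a rigid space, of dimension at most $n-1$. Conversely, for every rigid space, some such strategy has error $o(\sqrt T)$ throughout it. Dimension $n-1$ is attained.*

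*Proof.* Since $D_T$ is a seminorm, these games form a linear space, and the $o(\sqrt T)$ bound is uniform on its unit ball. Apply Theorem 3.1 and Proposition 3.2. The potential games have dimension $n-1$. ∎

### 3.2 A Regularizer for a Rigid Class

Fix a rigid space $U$. Give games the Frobenius inner product and its norm $\|\cdot\|_2$, and let $\mathcal B$ be the closed unit ball of $U$. Define
$$E=\{(A,p)\in U\times\Delta:Ap\le0\},\qquad Q_p(H)=\sum_jp_j\,H(j,p)^2 .$$
Rigidity says that $Q_{p(0)}(A'(0))=0$ along every path. We will construct a convex function of bounded range whose curvature exceeds any prescribed multiple of $Q_p$.

We use four standard facts of real algebraic geometry [4, §§2.8, 2.9, 3.3, 9.6].

- Let $V$ be a real algebraic set of dimension $d$. Outside an algebraic subset of smaller dimension, $V$ is a smooth $d$-manifold. There its tangent space is the common kernel of the gradients of a finite set of generators of its ideal.
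- Every semialgebraic set is a finite union of smooth semialgebraic manifolds.
- The critical values of a smooth semialgebraic map between such manifolds form a semialgebraic set of smaller dimension than the target.
- A semialgebraic set has the same dimension as its Zariski closure.

**Lemma 3.4.** *There are algebraic sets $U=V_0\supset V_1\supset\dots\supset V_r=\emptyset$, and finite sets $\mathcal P_k$ of polynomials vanishing on $V_k$, with the following property. If $(A,p)\in E$, $A\in V_k\setminus V_{k+1}$, $H\in U$ and $Q_p(H)>0$, then $\langle\nabla q(A),H\rangle\ne0$ for some $q\in\mathcal P_k$.*

*Proof.* Given $V_k\neq\emptyset$, let $\mathcal P_k$ generate its ideal, and let $W\subseteq V_k$ be the manifold given by the first fact. Write $E\cap(W\times\Delta)$ as a finite union of smooth semialgebraic manifolds, and project each of them to $W$. Let $V_{k+1}$ be the Zariski closure of the union of $V_k\setminus W$ and the critical values of these projections. Its dimension is smaller than that of $V_k$, so the process terminates.

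Now let $(A,p)\in E$ with $A\in V_k\setminus V_{k+1}$, and suppose that $H$ is orthogonal to every $\nabla q(A)$. Then $H$ is tangent to $W$ at $A$. The point $(A,p)$ lies on one of the manifolds, and the projection is a submersion there. So there is a path through $(A,p)$ with $A'(0)=H$. Rigidity gives $Q_p(H)=0$. ∎

**Lemma 3.5.** *There is a constant $c_U$ such that, for every $K>0$, some smooth $\Psi:U\to\mathbb R$ satisfies $0\le\Psi\le c_U$ and $\nabla^2\Psi\succeq I$ on $\mathcal B$, and*
$$\nabla^2\Psi(A)[H,H]>K\,Q_p(H)\quad\text{whenever }(A,p)\in E,\ A\in\mathcal B,\ H\in U,\ \|H\|_2=1.\tag{3}$$

*Proof.* We take $\Psi=\sum_{k<r}\Psi_k$, where
$$\Psi_k(A)=b\|A\|_2^2+\sum_{q\in\mathcal P_k}\sqrt{q(A)^2+\mu_k^2},\qquad 0<\mu_k\le1 .$$
The Hessian of $\sqrt{q^2+\mu^2}$ is
$$\frac{q}{\sqrt{q^2+\mu^2}}\,\nabla^2q+\frac{\mu^2}{(q^2+\mu^2)^{3/2}}\,\nabla q\,\nabla q^{\top}.$$
The first term is bounded on $\mathcal B$, uniformly in $\mu$. We may therefore fix $b$, independently of the $\mu_k$, so that $\nabla^2\Psi_k\succeq I$ on $\mathcal B$ and
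$$\nabla^2\Psi_k\succeq I+\mu_k^{-1}\sum_{q\in\mathcal P_k}\nabla q\,\nabla q^{\top}\quad\text{on }V_k\cap\mathcal B.\tag{4}$$
The resulting bound $c_U$ does not depend on the $\mu_k$ either.

Choose the $\mu_k$ in decreasing order of $k$. Suppose that $\Psi_{>k}=\sum_{l>k}\Psi_l$ satisfies (3) for $A\in V_{k+1}$, which is vacuous when $k=r-1$. Consider the triples $(A,p,H)$ as in (3) for which $A\in V_k$ and
$$1+\nabla^2\Psi_{>k}(A)[H,H]\le K\,Q_p(H).$$
They form a compact set, on which $A\notin V_{k+1}$ and $Q_p(H)>0$. By Lemma 3.4, the sum $\sum_{q\in\mathcal P_k}\langle\nabla q(A),H\rangle^2$ is bounded away from zero on this set. By (4), a small enough $\mu_k$ makes $\Psi_k+\Psi_{>k}$ satisfy (3) there. For the other triples with $A\in V_k$, the bound $\nabla^2\Psi_k\succeq I$ suffices. The case $k=0$ is the lemma. ∎

### 3.3 The Strategy

We use a regularized form of Blackwell approachability [1, 3].

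*Proof of Theorem 3.1, part 2.* First fix $\epsilon>0$ and a horizon $T$. Take $\Psi$ from Lemma 3.5 with $K=\epsilon^{-2}$. By compactness and the strict inequality in (3), there is a $\theta>0$ such that
$$\nabla^2\Psi(\tilde A)[H,H]\ge K\,Q_y(H)\quad\text{for all }H\in U\tag{5}$$
whenever $A,\tilde A\in\mathcal B$, $\|A-\tilde A\|_2\le\theta$, $y\in\Delta$ and $\max_iA(i,y)\le\theta$. Put $\rho=\min\{\epsilon,\theta/2\}$ and $M=\epsilon\sqrt T$. Assume that $T$ is large enough that $M\ge2/\theta$.

Let $g(j,x)=\frac12(e_jx^\top-xe_j^\top)$. Then $\langle g(j,x),A\rangle=A(j,x)$ for every game $A$, and $\|g(j,x)\|_2\le1$. Define
$$\Lambda(Z)=\max_{A\in\mathcal B}\big(\langle Z,A\rangle-M\Psi(A)\big),\qquad \Phi(Z)=\Lambda(Z)+\rho\sqrt{\|Z\|_2^2+T}.$$

> **Copycat favoring $U$**
>
> - Start with $Z_0=0$.
> - On round $t=1,\dots,T$:
>   - Play an $x_t\in\Delta$ that minimizes $\max_j\Phi(Z_{t-1}+g(j,x))$.
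>   - Set $Z_t=Z_{t-1}+g(j_t,x_t)$.

We claim that $\Phi$ grows by at most $n\epsilon/\sqrt T$ per round. Since $\Phi$ is convex, the minimax theorem lets us assume that player 2 first announces his mixed action $y$. It then suffices to find an $x$ that meets the bound in expectation over $j\sim y$.

Let $A$ attain $\Lambda(Z)$, and let $A+H$ attain $\Lambda(Z+g)$, where $g=g(j,x)$. Optimality of $A$ gives $\langle Z-M\nabla\Psi(A),H\rangle\le0$. By Taylor's theorem, for some $\tilde A$ between $A$ and $A+H$,
$$\langle g,A\rangle\le\Lambda(Z+g)-\Lambda(Z)\le\langle g,A\rangle+\underbrace{\langle g,H\rangle-\tfrac M2\nabla^2\Psi(\tilde A)[H,H]}_{R_j}.$$
Thus $R_j\ge0$. As $\nabla^2\Psi\succeq I$, we get $\|H\|_2\le2/M\le\theta$ and $R_j\le1/(2M)$. There are two cases.

*Some action $i$ has $A(i,y)>\theta$.* Take $x=e_i$. The expected change in $\Phi$ is at most $-\theta+1/(2M)+\rho\le0$.

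*No action does.* Take $x=y$, so that $\mathbf E\,g=0$. By (5), for $y_j>0$,
$$R_j\le H(j,y)-\tfrac12MKy_jH(j,y)^2\le\frac1{2MKy_j}.$$
Hence $\Lambda$ grows in expectation by at most $n/(2MK)=n\epsilon/(2\sqrt T)$. By Jensen's inequality, the other term of $\Phi$ grows in expectation by at most $\rho/(2\sqrt T)$. This proves the claim.

Since $\Phi(0)\le\epsilon\sqrt T$, it follows that for every sequence and every $t\le T$,
$$\max_{A\in\mathcal B}\langle Z_t,A\rangle+\rho\|Z_t\|_2\ \le\ (n+1+c_U)\,\epsilon\sqrt T .$$
Both terms on the left are nonnegative. So the error is at most $(n+1+c_U)\epsilon\sqrt T\,\|A\|_2$ for $A\in U$. In an arbitrary game it is at most $C_\epsilon\sqrt T\,\|A\|_2$, where $C_\epsilon$ does not depend on $T$.

To remove the horizon, we may assume that $\omega$ is nondecreasing. Restart the strategy on each block of rounds $2^k,\dots,2^{k+1}-1$, with a parameter $\epsilon_k$. Let $\epsilon_k\to0$ so slowly that, for all large $k$, the horizon $2^k$ is large enough for $\epsilon_k$ and $C_{\epsilon_k}\le\omega(2^k)$. Summing over blocks gives error $O\big(1+\sum_{2^k\le T}\epsilon_k2^{k/2}\big)=o(\sqrt T)$ in $U$, and error $O(\omega(T)\sqrt T)$ in every game. ∎

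## 4 Extensions

For potential games, the trade-off can be determined up to absolute constants.

### 4.1 Between Tit-for-Tat and COPYCAT

Give player 1 a hand of cards, initially $m\ge1$ for each action. On each round she plays a card from her hand and picks up the card that the opponent played. Let $h_t(a)$ be the number of cards of type $a$ that she holds after round $t$. As in [8], let $P_t(a,b)$ be the number of rounds so far with $(j_r,i_r)=(a,b)$, minus the number with $(j_r,i_r)=(b,a)$. We modify the pretend game of [8] by bounding its entries and discouraging the use of scarce cards.

> **Copycat with a hand of cards**
>
> - On round $t=1,2,\dots$:
>   - Let $v(a)=3\min\{h_{t-1}(a)/m,\,1\}$.
>   - Play any optimal mixed action of the game
> $$G_t(a,b)=\frac{P_{t-1}(a,b)}{\sqrt{P_{t-1}(a,b)^2+t/n^2}}+v(a)-v(b).$$

**Theorem 4.1.** *Against any opponent and for every $T$, this strategy guarantees $\big|\sum_{t\le T}F(j_t,i_t)\big|\le nm\|F\|$ with certainty in every potential game $F$. In every game $A$, it guarantees*
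$$\mathbf E\,\Big|\sum_{t\le T}A(j_t,i_t)\Big|\ \le\ \Big(\frac32n\sqrt T+\frac{3T}{m}\Big)\|A\| .$$

*Proof.* The entries of $h_{t-1}$ sum to $nm$, so some action $k$ has $v(k)=3$. An action with no cards has $v=0$ and is strictly dominated by $k$ in $G_t$. It is therefore not played, and $h_t\ge0$ always. The total loss in $F_f$ is $f\cdot h_T-f\cdot h_0$, whose absolute value is at most $nm(\max f-\min f)=nm\|F_f\|$.

For the second bound, let $\phi(h)=\frac{3}{2m}\max\{m-h,0\}^2$ and
$$\Phi_t=\sum_{a<b}\sqrt{P_t(a,b)^2+t/n^2}+\sum_a\phi(h_t(a)).$$
Replacing $t-1$ by $t$ under the square roots adds at most $\frac n2(\sqrt t-\sqrt{t-1})$. The play on round $t$ then has first-order effect $G_t(j_t,i_t)$, whose expectation is at most $0$. Its second-order effect is at most $n/(2\sqrt t)+3/m$, since it changes at most one square root and two values of $\phi$. Summing gives $\mathbf E\,\Phi_T\le\frac32n\sqrt T+3T/m$. Finally, the total loss is $\sum_{a<b}A(a,b)P_T(a,b)$, whose absolute value is at most $\|A\|\Phi_T$. ∎

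### 4.2 A Matching Lower Bound

Theorem 2.2 does not account for the factor $n$ in this trade-off. To obtain it, the opponent runs the attack of Section 1.1 on many triples of actions, so that the copycat must divide her tolerance among them.

**Theorem 4.2.** *There is an absolute constant $c>0$, and for each $n\ge3$ a game $C_n$ with $\|C_n\|=1$, such that the following holds whenever $n\le B\le c\sqrt{nT}$. If a strategy has $D_T(F)\le B$ in every potential game with $\|F\|\le1$, then*
$$L_T(C_n)\ \ge\ c\,\frac{nT}{B}.$$

*Proof.* Form $K=\lfloor n/3\rfloor\ge n/5$ triples $S_1,\dots,S_K$, called *levels*, and put any remaining actions on level $0$. In $C_n$, a higher level beats a lower level by $1$. Each triple plays RPS internally, and the actions on level $0$ tie. Let $r_k$ be the Rock of $S_k$, and put $\lambda=\lceil600B/K\rceil\le601B/K$.

Player 2 plays a sequence of passes.

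> **One pass**
>
> - For $k=1,\dots,K$:
>   - If the total mass $\sum_tx_t(S_k)$ so far in this pass is at least $\lambda/48$, skip level $k$.
>   - Otherwise play *phase $k$*. Let $w$ and $u$ be the running sums, within the phase, of $C_n(j_t,x_t)$ and of $\mathbf 1[j_t=r_k]-x_t(r_k)$. On each round choose $j_t\in S_k$ to maximize the new value of $w+u^2/(2\lambda)$. Stop when $|u|>\lambda-1$, or after $\lambda^2$ rounds.

Consider one phase. Let $\tau_k$ be its length, and let $w_k,u_k$ be the final sums. Let $\alpha_k$ and $\beta_k$ be the total mass that player 1 puts on lower and on higher levels during it. Throughout the phase $|u|\le\lambda$, so we may compare player 2's choice with the distribution $y(s)$ of (1), for $s=u/\lambda$.

In the game $C_n+sF_{e_{r_k}}$, this distribution ties against $S_k$. It earns $1+s/3\ge\frac23$ against lower levels and $-1+s/3\ge-\frac43$ against higher levels. As in (2),
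$$w_k+\frac{u_k^2}{2\lambda}\ \ge\ \frac23\alpha_k-\frac43\beta_k+\frac{\tau_k}{9\lambda}.$$
Now $u_k^2/(2\lambda)\le|u_k|/2$, and either $\tau_k=\lambda^2$ or $|u_k|\ge\lambda/2$. In both cases,
$$w_k+\frac23|u_k|\ \ge\ \frac23\alpha_k-\frac43\beta_k+\frac\lambda{12}.\tag{6}$$

Next consider the whole pass. Suppose it has $K'$ phases, and let $w,\alpha,\beta$ now denote the totals over them. Let $z=\sum_t(e_{j_t}-x_t)$, summed over the pass. Apply the hypothesis to indicator vectors $f$ at both ends of the pass. This gives $|z(S)|\le2B$ for every set $S$ of actions, and hence $\|z\|_1\le4B$.

The coordinate $z(r_k)$ equals $u_k$ minus the mass placed on $r_k$ during the other phases. Therefore $\sum_k|u_k|\le4B+\alpha+\beta$, and summing (6) yields
$$w\ \ge\ \frac{K'\lambda}{12}-2\beta-\frac83B .$$

Let $\mu$ be the total mass placed on skipped levels during the pass. Player 2 never plays those levels in the pass, so $\mu\le2B$. The skipping rule gives
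$$\beta\le\frac{K'\lambda}{48}+\mu,\qquad \mu\ge\frac{(K-K')\lambda}{48}.$$
Consequently,
$$w\ \ge\ \frac{K'\lambda}{24}-2\mu-\frac83B\ \ge\ \frac{K\lambda}{24}-4\mu-\frac83B\ \ge\ 14B .$$

A pass lasts at most $K\lambda^2\le5\cdot601^2B^2/n$ rounds. For small $c$ this is at most $T$, so at least $T/(2K\lambda^2)$ complete passes fit into $T$ rounds. Their total loss is at least $7nT/(5\cdot601^2B)$. ∎

**Corollary 4.3.** *There is an absolute constant $c>0$ such that the following holds for $n\ge3$, $n\le B\le c\sqrt T$ and payoffs in $[-1,1]$. Among strategies with error at most $B$ in every potential game, the smallest worst-case error over all games is $\Theta(nT/B)$.*

*Proof.* Combine Theorem 4.2 with Theorem 4.1 for $m=\lfloor B/n\rfloor$, and note that $n\sqrt T\le nT/B$ in this range. ∎

### 4.3 General-sum Games

As observed in [8], the gap between the two players' payoffs in a symmetric game with payoff function $\pi$ is the payoff in the zero-sum game $\pi(j,i)-\pi(i,j)$. This difference has the form $F_f$ exactly when $\pi$ is an exact potential game [6]. All our results therefore apply to the payoff gap in symmetric games.

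In particular, for $n\ge3$, suppose that a strategy keeps the expected gap $O(\sqrt T)$ in all symmetric games. By Theorem 2.2, its worst-case absolute expected gap is $\Omega(\sqrt T)$ in every symmetric game whose two payoffs are not identical. Suppose instead that a strategy keeps the expected gap bounded in even one such game, as tit-for-tat does in exact potential games. Then it falls linearly behind in another.

## References

[1] Abernethy, J., P. Bartlett and E. Hazan, *Blackwell Approachability and No-Regret Learning are Equivalent*, COLT (2011).

[2] Ablin, D. and A. Cohen, *Playing Markov Games Without Observing Payoffs*, arXiv:2509.00179.

[3] Blackwell, D., *An Analog of the Minimax Theorem for Vector Payoffs*, Pacific J. Math. 6 (1956), 1–8.

[4] Bochnak, J., M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[5] De Meyer, B., *Repeated Games, Duality and the Central Limit Theorem*, Mathematics of Operations Research 21 (1996).

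[6] Duersch, P., J. Oechssler and B. C. Schipper, *When is Tit-for-Tat Unbeatable?*, International Journal of Game Theory 43 (2014); arXiv:1301.5683.

[7] Even-Dar, E., M. Kearns, Y. Mansour and J. Wortman, *Regret to the Best vs. Regret to the Average*, Machine Learning 72 (2008).

[8] Feldman, M., A. Kalai and M. Tennenholtz, *Playing Games without Observing Payoffs*, Innovations in Computer Science (2010), 106–110.

[9] Lattimore, T., *The Pareto Regret Frontier for Bandits*, NIPS (2015).

[10] Mannor, S. and V. Perchet, *Approachability, Fast and Slow*, COLT (2013).

[11] Sandomirskiy, F., *On Repeated Zero-Sum Games with Incomplete Information and Asymptotically Bounded Values*, Dynamic Games and Applications 8 (2018); arXiv:1509.01727.

[12] Zamir, S., *On the Relation between Finitely and Infinitely Repeated Games with Incomplete Information*, International Journal of Game Theory 1 (1971).
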